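# Submodularity of control energy on sparse random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average control energy of a network, the trace of the inverse controllability Gramian, need not have diminishing returns in the actuator set. Summers and Kamgarpour found no violations when sampling random networks, and asked how likely submodularity is on random graphs. We address this question for every sufficiently connected undirected graph with Gaussian weights. If the graph is $\kappa$-connected with average degree $d$, then with high probability *every* submodularity inequality based at a set of fewer than $c\kappa^{1/4}/\sqrt{\log d}$ nodes holds exactly. This covers Erdős–Rényi graphs above the connectivity threshold and Barabási–Albert graphs of large constant average degree. Some size restriction is necessary: for bounded $d$, the probability of submodularity on all sets tends to zero. The minimum eigenvalue of the Gramian is instead supermodular on small sets, and we determine its exponentially small submodularity ratio. The main step is an estimate of the control energy that holds simultaneously for all sets of nodes of a sparse graph. It also gives a guarantee for the greedy algorithm without base actuators.

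## I. Introduction

Choosing where to actuate a network is a combinatorial problem, and its natural objectives are functions of the controllability Gramian $W_S$ of the actuated set $S$ [2], [3]. The rank and the log-determinant are submodular, so the classical analysis of the greedy algorithm applies to them [4]. The two metrics that directly measure input energy, $\lambda_{\min}(W_S)$ and $-\operatorname{tr}W_S^{-1}$, are not submodular in general [3], [5].

Summers and Kamgarpour [1] bounded the submodularity ratio and curvature of these two metrics, obtaining greedy guarantees through [6]. See [7] for an extension and [8] for a recent survey. The bounds of [1] deteriorate with the conditioning of the Gramian, and those for the trace require base actuators that already make the network controllable. Experiments on Erdős–Rényi and Barabási–Albert networks with Gaussian weights looked much better: no sampled inequality for $-\operatorname{tr}W_S^{-1}$ violated submodularity. The authors therefore proposed finding the probability that these metrics are submodular on classes of random graphs.

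We prove the following for symmetric Gaussian weights on any sufficiently connected graph.

- With high probability, $-\operatorname{tr}W_S^{-1}$ satisfies all submodularity inequalities based at sets of size less than $K$, where $K$ grows with the connectivity (Theorem 2).
- If the average degree is bounded, then with high probability some inequality based at a large set fails (Theorem 3).
- With high probability, $\lambda_{\min}(W_S)$ is supermodular up to size $K$, and the bound of [1] on its submodularity ratio has essentially the correct exponent (Proposition 1).

The positive results follow from Theorem 1. It states that every set of $k$ nodes has energy $e^{H(1/k\pm\varepsilon)}$, where $H$ is an explicit function of the spectrum and $\varepsilon=O(\log d/\sqrt\kappa)$.

A scaling of the form $e^{n/k}$ was predicted heuristically and numerically by Yan et al. [9]. Spectral lower bounds on the energy appear in [2], [10], and controllability of dense random matrices from single nodes in [11]. The closest upper bounds we know of concern random block Krylov matrices [12]–[14]. They require an input matrix that is independent of the dynamics, with on the order of $n/k$ or more random entries per column. They also lose at least a constant factor in the exponent. Our problem requires coordinate inputs, graphs whose degree may be bounded, uniformity over all placements, and enough precision to separate $k$ from $k+1$.

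Section II describes the model. Section III states the energy estimate and derives the results on submodularity. Section IV proves the estimate, Section V applies the results to standard random graphs, and Section VI concludes.

## II. Preliminaries

The letters $c,C$ denote positive absolute constants whose values may change. The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L^2(0,\infty)$ norm. Subscripts that are sets select subvectors or submatrices, and $S+i$ means $S\cup\{i\}$.

### A. Set functions and submodularity

A set function $f$ on $V$ is *submodular* if
$$f(S+i)-f(S)\ge f(S'+i)-f(S')\qquad(S\subseteq S',\ i\notin S').\tag{1}$$
We say that this inequality is *based at* $S$. Reversing it defines supermodularity. The *submodularity ratio* is the largest $\gamma$ such that, for all $S$ and $\Omega$,
$$\sum_{i\in\Omega\setminus S}\big(f(S+i)-f(S)\big)\ge\gamma\big(f(S\cup\Omega)-f(S)\big).$$

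### B. Gramian-based metrics on random networks

Let $G$ be a simple graph on a set $V$ of $n$ vertices, with average degree $d$. Assume that $G$ is *$\kappa$-connected*: $n>\kappa$, and deleting fewer than $\kappa$ vertices leaves it connected. Throughout, $\kappa\ge\kappa_0$ for a sufficiently large absolute constant $\kappa_0$.

Let $M$ be symmetric, with independent standard normal weights on the diagonal and on the edges of $G$, and zeros elsewhere. We stabilize it by the shift used in [1]:
$$A=M-\sigma I,\qquad \sigma=\lambda_{\max}(M)+0.05 .$$
For $S\subseteq V$, let $B_S$ have columns $e_s$, $s\in S$. The system $\dot x=Ax+B_Su$ has Gramian and average energy
$$W_S=\int_0^\infty e^{A\tau}B_SB_S^Te^{A\tau}\,d\tau,\qquad \mathcal E(S)=\operatorname{tr}W_S^{-1}.$$
We have $W_S\preceq W_V=(-2A)^{-1}\preceq10I$ and $1\le\lambda_{\min}(W_S)\mathcal E(S)\le n$. If $x(\tau)=e^{A\tau}y$, then $y^TW_Sy=\|x_S\|^2$.

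When $W_S$ is invertible, the Lyapunov equation $AW_S+W_SA+B_SB_S^T=0$ gives
$$\operatorname{tr}(B_S^TW_S^{-1}B_S)=-2\operatorname{tr}A.\tag{2}$$
Also, the projections of $e^{-a\tau}$ and $e^{-a'\tau}$ orthogonal to $e^{-\alpha\tau}$ have inner product
$$\frac1{a+a'}-\frac{2\alpha}{(a+\alpha)(a'+\alpha)}=\frac{\beta_\alpha(a)\beta_\alpha(a')}{a+a'},\qquad \beta_\alpha(a)=\frac{a-\alpha}{a+\alpha}.\tag{3}$$

### C. Two known results

**Theorem A (Győri [15], Lovász [16]).** *Given $p$ distinct vertices of a $p$-connected graph and $p$ positive integers summing to its order, the vertices can be partitioned into connected parts of those sizes, each containing the corresponding given vertex.*

The second result is a weakened form of the generalized Wegner–Minami estimate. It holds conditionally on the off-diagonal entries.

**Theorem B (see [17]).** *For a fixed principal submatrix of $M$, an interval $J$ and an integer $h\ge1$, the probability that $J$ contains at least $h$ eigenvalues is at most $(6n|J|/h)^h$.*

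Every principal submatrix has simple spectrum almost surely, because its discriminant is a nonzero polynomial in the weights.

## III. Performance guarantees for Gramian metrics on random networks

Let $a_1,\dots,a_n$ be the eigenvalues of $-A$, and define
$$\varphi_x(a)=\log\frac{(x+a)^2+n^{-2}}{(x-a)^2+n^{-2}},\qquad H=\max_{x>0}\sum_{l=1}^n\varphi_x(a_l).$$

**Lemma 1.** *On an event $\Omega_0$ of probability at least $1-Cn^{-c}$,*
$$c\sqrt{\log n}\le\sigma\le n/6,\qquad\|M\|\le4\sigma,\qquad H\ge cn,\qquad n\log(6\kappa\sigma)\le CH\log d.$$

*Proof.* The variables $\lambda_{\max}(\pm M)$ are $\sqrt2$-Lipschitz in the weights and have a common mean $\mu$. The diagonal entries give $\mu\ge c\sqrt{\log n}$, and $\mathbb E\operatorname{tr}M^4\le Cn^3$ gives $\mu\le Cn^{3/4}$. By Gaussian concentration, both variables lie in $[\mu/2,2\mu]$ with probability at least $1-Cn^{-c}$. This proves the first two claims.

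By Chebyshev's inequality we may also assume $|\operatorname{tr}M|\le n/4$ and $\|M\|_F^2\le4nd$. The $a_l$ then lie in $(0,5\sigma]$ and have mean at least $3\sigma/4$. So at least $n/20$ of them are at least $\sigma/2$. For these indices, with $\lambda_l=\sigma-a_l$,
$$\varphi_\sigma(a_l)\ge\log\Big(1+\frac{2\sigma^2}{\lambda_l^2+1}\Big).$$
All other terms are nonnegative, and $|\lambda_l|\le4\sigma$, so $H\ge cn$. The mean of $\lambda_l^2+1$ over these indices is at most $81d$. Jensen's inequality gives $H\ge(n/20)\log(2\sigma^2/(81d))$. The last claim follows since $\kappa\le d$. ∎

**Theorem 1 (energy of every placement).** *There is an absolute constant $C_0$ such that, with*
$$\varepsilon=\frac{C_0\log d}{\sqrt\kappa},$$
*the following holds with probability at least $1-n^{-c}$. The event $\Omega_0$ occurs, and for every nonempty $S\subseteq V$ the matrix $W_S$ is invertible and*
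$$\Big|\log\mathcal E(S)-\frac H{|S|}\Big|\le\varepsilon H,\qquad\Big|\log\frac1{\lambda_{\min}(W_S)}-\frac H{|S|}\Big|\le\varepsilon H.$$

The proof is in Section IV. Enlarging $C_0$, we may assume that $\varepsilon H\ge\sqrt n$ on $\Omega_0$. Put
$$K=\Big\lfloor\frac1{2\sqrt\varepsilon}\Big\rfloor=\Big\lfloor\frac{\kappa^{1/4}}{2\sqrt{C_0\log d}}\Big\rfloor .$$
For $1\le k<K$ we have $H/k-H/(k+1)-2\varepsilon H\ge2\varepsilon H\ge\log2$. On the event of Theorem 1, monotonicity therefore gives
$$\mathcal E(S')\le\tfrac12\mathcal E(S),\qquad\lambda_{\min}(W_{S'})\ge2\lambda_{\min}(W_S)\qquad(S\subsetneq S',\ 1\le|S|<K).\tag{4}$$

### A. Minimum eigenvalue of the Gramian

**Proposition 1.** *With probability at least $1-n^{-c}$, the function $f(S)=\lambda_{\min}(W_S)$ satisfies the reverse of (1) whenever $|S'|<K$, and its submodularity ratio satisfies*
$$e^{-(1+2\varepsilon)H}\le\gamma\le e^{-(1-2\varepsilon)H}.$$

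*Proof.* For $S\subsetneq S'$, two applications of (4) give
$$f(S'+i)-f(S')\ge\tfrac12f(S'+i)\ge f(S+i)\ge f(S+i)-f(S).$$
By [1, Proposition 1], $\gamma\ge\min_i\lambda_{\min}(W_{\{i\}})/\max_i\lambda_{\max}(W_{\{i\}})$. This is at least $e^{-(1+\varepsilon)H}/10$. Conversely, take $S=\emptyset$ and $\Omega=V$ in the definition of $\gamma$. Since $f(V)\ge1/(2n)$, we get $\gamma\le2n^2e^{-(1-\varepsilon)H}$. Both prefactors are absorbed by $e^{\varepsilon H}$. ∎

**Remark:** The bound of [1] is exponentially small on these networks. When $\varepsilon$ is small, Proposition 1 shows that no bound on $\gamma$ can substantially improve its exponent.

### B. Trace of the inverse Gramian

**Theorem 2 (submodularity on small sets).** *With probability at least $1-n^{-c}$, the function $f(S)=-\operatorname{tr}W_S^{-1}$ satisfies (1) simultaneously for all $S$ with $1\le|S|<K$, all $S'\supseteq S$ of any size, and all $i\notin S'$.*

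*Proof.* For $S\subsetneq S'$, (4) gives
$$\mathcal E(S)-\mathcal E(S+i)\ge\tfrac12\mathcal E(S)\ge\mathcal E(S')\ge\mathcal E(S')-\mathcal E(S'+i).\qquad∎$$

By telescoping, the inequality defining the submodularity ratio holds with $\gamma=1$ for all such $S$ and every $\Omega$.

**Corollary 1.** *Run the greedy algorithm from the empty set for $k\le1/(2\varepsilon)$ steps, each time adding the node that minimizes $\mathcal E$. With probability at least $1-n^{-c}$,*
$$\mathcal E(S_{\rm greedy})\le\Big(\min_{|S|=k}\mathcal E(S)\Big)^{1+4k\varepsilon}.$$
*The same holds with $1/\lambda_{\min}(W_S)$ in place of $\mathcal E(S)$.*

*Proof.* Use Theorem 1 and $(1+k\varepsilon)/(1-k\varepsilon)\le1+4k\varepsilon$. ∎

**Remark:** Corollary 1 needs no base actuators or regularization. It bounds the remaining energy rather than the energy saved, a distinction emphasized in [22]. It holds for every placement, so it describes the networks rather than a special merit of greedy selection. Placements may still differ by large factors.

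The size restriction in Theorem 2 cannot be removed.

**Theorem 3 (failure on large sets).** *Let $n\to\infty$ with $d\le d_0$ for a fixed $d_0$. With probability tending to one, there are distinct nodes $v,i,j$ such that $-\operatorname{tr}W_S^{-1}$ violates (1) with $S=V\setminus\{v,i,j\}$ and $S'=S+j$.*

*Proof.* **Choice of triples.** At least $n/2$ vertices have degree at most $2d_0$. Any $n/4$ vertices have total degree greater than $2n$, so three of them have a common neighbor. Fix $N$. By repeatedly choosing such a triple and discarding it and its neighbors, we find, for large $n$, $N$ disjoint triples of low-degree vertices with no edges between different triples.

Let $M^\circ$ be $M$ with the rows and columns of these $3N$ vertices set to zero. The weights at different triples are independent of each other and of $M^\circ$. Outside an event of arbitrarily small probability, they are bounded by a constant, on which the $O(\cdot)$ terms below may depend. Put
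$$\sigma^\circ=\lambda_{\max}(M^\circ)+0.05=\sigma+O(1),\qquad F=\sigma^\circ(2\sigma^\circ I-M^\circ)^{-1}.$$
By Lemma 1, with probability tending to one we have $\sigma\ge c\sqrt{\log n}$ and $I/7\preceq F\preceq I$.

**A local formula.** Let $T$ be a nonempty subset of one triple, and let $S=V\setminus T$. By (2) and the Schur complement formula,
$$\mathcal E(S)=-2\operatorname{tr}A+\operatorname{tr}Q^{-1},\qquad y_T^TQy_T=\min_{y_S}\|x_S\|^2,$$
where $x=e^{A\tau}y$. Since $A_{TT}=-\sigma I+O(1)$,
$$\|x_T-e^{A_{TT}\tau}y_T\|=O(\sigma^{-1})\|x_S\|.$$
As $A_{SS}\preceq-0.05I$, replacing $x_T$ by $e^{A_{TT}\tau}y_T$ in $\dot x_S=A_{SS}x_S+M_{ST}x_T$ changes $\|x_S\|$ by a factor $1+O(\sigma^{-1})$.

After this replacement, each eigenmode of $A_{SS}$ obeys $\dot\xi=-\alpha\xi+\sum_bc_be^{-\alpha_b\tau}$, with at most three rates $\alpha_b=\sigma+O(1)$. By (3), the minimum of $\|\xi\|^2$ over $\xi(0)$ is
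$$\sum_{b,b'}\frac{c_bc_{b'}}{(\alpha+\alpha_b)(\alpha+\alpha_{b'})(\alpha_b+\alpha_{b'})}=\frac{(\sum_bc_b)^2}{2\sigma(\alpha+\sigma)^2}+O\Big(\sigma^{-4}\sum_bc_b^2\Big).$$
Summing over modes gives
$$2\sigma^3Q=\sigma^2M_{TS}(2\sigma I-M_{SS})^{-2}M_{ST}+O(\sigma^{-1})=U_T^TU_T+O(\sigma^{-1}),$$
where $U_T=FM_{ST}$ and $M_{ST}$ is padded with zero rows.

Put $g(T)=\operatorname{tr}(U_T^TU_T)^{-1}$. For large $n$, a triple $\{v,i,j\}$ therefore yields a violation if
$$\Psi=g(\{v,i,j\})-g(\{v,i\})-g(\{v,j\})+g(\{v\})$$
is at most a fixed negative constant and the four matrices $U_T^TU_T$ are uniformly positive definite.

**Weights with $\Psi<0$.** Let $s$ be the common neighbor. Choose distinct further neighbors $v',i',j'$ of $v,i,j$, respectively, outside $\{v,i,j,s\}$. Let $w\ne0$ be the component of $Fe_{v'}$ orthogonal to $Fe_s$. Choose $(\zeta_1,\zeta_2)\neq0$ with $F(\zeta_1e_{i'}-\zeta_2e_{j'})\perp w$, and consider the weights
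$$Me_v=\delta(e_s+\eta e_{v'}),\qquad Me_i=e_s+\eta^2\zeta_1e_{i'},\qquad Me_j=e_s+\eta^2\zeta_2e_{j'}.$$
These columns are independent. As $\delta\to0$, $\delta^2g(T)$ tends to the inverse squared distance from $F(e_s+\eta e_{v'})$ to the span of the other columns of $U_T$. As $\eta\to0$, that distance is $\eta(\|w\|+o(1))$ for the three sets with $|T|\ge2$. It stays bounded below for $T=\{v\}$. Thus the iterated limit of $\eta^2\delta^2\Psi$ is $-\|w\|^{-2}<0$.

The function $\Psi$ is continuous near these weights. It depends on $F$ only through a principal submatrix of $F^2$ of bounded size, which ranges over a compact set of positive definite matrices. There are finitely many local edge patterns. By compactness there is $p_0=p_0(d_0)>0$ such that, conditionally on $M^\circ$, each triple has $\Psi\le-p_0$ and all $U_T^TU_T\succeq p_0I$ with probability at least $p_0$.

The probability of a violation is thus asymptotically at least $1-(1-p_0)^N$, and $N$ is arbitrary. ∎

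## IV. Proof of the energy estimate

The upper bound is the main task. We first show that the *neighbors* of any actuated node control the rest of the network with energy $e^{O(\varepsilon H)}$. We then treat the edges leaving $S$ as sparse random inputs supported on those neighborhoods.

Put $R=6\sigma$, so that $R\le n$ on $\Omega_0$, and set
$$m=\Big\lceil\frac{2n}\kappa\Big\rceil,\quad r=\Big\lceil\frac n{\sqrt\kappa}\Big\rceil,\quad k_0=\Big\lfloor\frac{\sqrt\kappa}{2\log\kappa}\Big\rfloor,\quad t=\frac{n\log\kappa}{\sqrt\kappa\log n},\quad L=\frac{n\log(\kappa R)}{\sqrt\kappa}.$$
Since $x/\log^2x$ increases for $x\ge e^2$, we have $2k_0\log n\le t\le n$. Moreover,
$$t\log n,\quad m\log\frac{Rn}m,\quad r\log\frac{Rn}r,\quad\frac{nm}r\log R\quad\text{are all at most }CL.\tag{5}$$
On $\Omega_0$, Lemma 1 gives $L\le CH\log d/\sqrt\kappa$. A statement holds *typically* if it holds on $\Omega_0$ outside an event of probability at most $n^Ce^{-t}$.

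### A. Three elementary lemmas

**Lemma 2.** *Let $\lambda_j$ be the eigenvalues of a fixed principal submatrix of $M$. Typically, for every $j$ and every set $J\ni j$ of $r$ indices,*
$$\prod_{l\in J\setminus\{j\}}|\lambda_j-\lambda_l|\ge e^{-CL},\qquad\sum_{l\ne j}\log\Big(1+\frac1{n^2(\lambda_j-\lambda_l)^2}\Big)\le CL.$$

*Proof.* Put $\ell_h=he^{-t/h}/(24n)$. Suppose an eigenvalue in $[-n,n]$ has $h$ others within distance $\ell_h$. Then one of at most $3n/\ell_h$ fixed intervals of length $4\ell_h$ contains $h+1$ eigenvalues. By Theorem B, this has probability at most
$$\frac{3n}{\ell_h}\Big(\frac{24n\ell_h}{h+1}\Big)^{h+1}\le36n^2e^{-t}.$$
So typically the $h$-th nearest other eigenvalue is always at distance at least $\ell_h$. The product is then at least $(r-1)!\,(24n)^{1-r}e^{-t(1+\log n)}$. The sum is at most $\sum_{h\le n}[\log(1+576/h^2)+2t/h]$. Now use (5). ∎

**Lemma 3.** *Let $p$ be a polynomial in $\nu$ independent standard normal variables, of degree at most $D$ in each. Let $bx^\alpha$ be one of its monomials, with $b\neq0$. Then $\mathbb E|p/b|^{-1/(2D)}\le C_1^{\nu}$ for an absolute constant $C_1\ge1$. If the monomial is lexicographically leading, the bound $C_1^{|\alpha|/D}$ also holds.*

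*Proof.* Take $C_1\ge1$ to bound $\mathbb E\big((1+|z|)/|g-z|\big)^{1/2}$ uniformly over $z\in\mathbb C$, where $g$ is standard normal. Consider a univariate polynomial of degree $\delta\le D$ with roots $z_i$. Each coefficient is at most $\prod_i(1+|z_i|)$ times the leading one in absolute value. Hölder's inequality gives $\mathbb E|p/b|^{-1/(2D)}\le C_1^{\delta/D}$.

In several variables, apply this to $x_1$, pass to the coefficient of $x_1^{\alpha_1}$, and repeat. For the leading monomial, the successive degrees are $\alpha_1,\alpha_2,\dots$. ∎

The next lemma uses the Takenaka–Malmquist basis [19]. Its first inequality is a standard Markov-type inequality for exponential sums; compare [20].

**Lemma 4.** *Let $f(\tau)=\sum_jc_je^{-\alpha_j\tau}$ have at most $n$ distinct rates, all in $(0,R]$. Then $\|\dot f\|\le2nR\|f\|$. For every polynomial $p$ and every $\rho\ge2R$,*
$$\Big|\sum_jc_jp(-\alpha_j)\Big|\le\sqrt{8nR}\,e^{4nR/\rho}\max_{|z|=\rho}|p(z)|\,\|f\|.$$

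*Proof.* Successive orthonormalization of the exponentials gives functions $\phi_j$ with Laplace transforms
$$\hat\phi_j(z)=\frac{\sqrt{2\alpha_j}}{z+\alpha_j}\prod_{l<j}\frac{z-\alpha_l}{z+\alpha_l}.$$
In this basis, differentiation has a triangular matrix $\mathcal D$. Integration by parts gives $\mathcal D_{jl}+\mathcal D_{lj}=-\phi_j(0)\phi_l(0)=-2\sqrt{\alpha_j\alpha_l}$. Hence $\|\mathcal D\|_F\le2nR$.

For $|z|=\rho$, Cauchy–Schwarz gives $|\hat f(z)|\le\rho^{-1}\sqrt{8nR}\,e^{4nR/\rho}\|f\|$. Integrate $p\hat f$ around this circle. ∎

### B. Controlling the network from a neighborhood

Fix $S$ with $1\le|S|\le k_0$. Let $V'=V\setminus S$ and $M'=M_{V'V'}$. For $s\in S$, let $T_s$ be the set of neighbors of $s$ in $V'$.

**Proposition 2.** *Typically, for all $s\in S$ and $\sigma'\in[\sigma,\sigma+1]$, the Gramian of $(M'-\sigma'I,B_{T_s})$ has minimum eigenvalue at least $e^{-CL}$.*

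*Proof.* Fix $T=T_s$. The graph $G-S$ is $\lceil\kappa/2\rceil$-connected, and $|T|\ge\lceil\kappa/2\rceil$. By Theorem A, $V'$ splits into connected parts $V_u$ of size at most $m$, each containing a root $u\in T$. Let $(\lambda_j,q_j)$ be the orthonormal eigenpairs of $M'$.

**Step 1: typically $\|(q_j)_T\|\ge e^{-CL}$ for all $j$.**

Fix a non-root vertex $v$ and a path $P$ from $v$ to its root $u$ within its part. Put $O=V'\setminus P$ and
$$N(\lambda)=\operatorname{adj}(\lambda I-M')_{uv},\quad D(\lambda)=\operatorname{adj}(\lambda I-M')_{vv},\quad\chi(\lambda)=\det(\lambda I-M_{OO}).$$
None of these depends on $M_{vv}$.

As a polynomial in the edge weights of $P$, $N(\lambda)$ has degree at most two in each variable. The product of these weights has coefficient $\pm\chi(\lambda)$. Indeed, a term of the cofactor consists of a path from $v$ to $u$ and cycles disjoint from it. If the term uses every edge of $P$, that path is $P$.

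Call $\lambda\in[-n,n]$ *bad for $v$* if either of the following holds:

- $|N(\lambda)|<C_1^{-4m}e^{-4t}|\chi(\lambda)|$;
- for some $h$, the matrix $M_{OO}$ has $h$ eigenvalues within distance $he^{-t/h}/(12n)$ of $\lambda$.

By Lemma 3, Markov's inequality and Theorem B, a fixed $\lambda$ is bad with probability at most $(n+1)e^{-t}$.

We pass to eigenvalues by the standard spectral averaging argument. As $M_{vv}$ increases, $\lambda_j$ has derivative $q_j(v)^2$ almost everywhere. By interlacing, the ranges of the $\lambda_j$ have disjoint interiors. The bad set does not depend on $M_{vv}$, and the normal density is less than one. Therefore
$$\mathbb E\sum_jq_j(v)^2\,\mathbf 1\{\lambda_j\text{ bad for }v\}\le2n(n+1)e^{-t}.$$
So typically, for all $v$ and $j$, the inequality $q_j(v)^2\ge1/n$ implies that $\lambda_j$ is not bad for $v$.

For such an eigenvalue, $D/\chi$ is the determinant of a Schur complement of order less than $m$. Its $h$-th singular value is at most $2R+R^2(12n/h)e^{t/h}$. Hence
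$$|D/\chi|\le\frac{(14R^2n)^m}{m!}e^{t(1+\log n)}\le e^{CL}.$$
The adjugate at $\lambda_j$ is a nonzero multiple of $q_jq_j^T$, so $|q_j(u)|=|q_j(v)|\,|N/D|\ge e^{-CL}$. Every $q_j$ has a coordinate $v$ with $q_j(v)^2\ge1/n$. If that coordinate is a root, the claim is immediate.

**Step 2: a determinant bound.** Let $\mathcal G=\sum_{h=0}^{m-1}M'^hB_TB_T^TM'^h$. We claim that typically $\det\mathcal G\ge e^{-Cnm}$.

Let $\Gamma$ be the determinant with columns $M'^he_u$, where $u$ is a root and $0\le h<|V_u|$. It is an integer polynomial in the weights, of total degree at most $nm$.

This polynomial is nonzero. Take distinct diagonal entries, put a small weight $\delta$ on a spanning tree of each part, and set the other weights to zero. The eigenvector near $e_v$ then has root entry asymptotic to a nonzero multiple of $\delta^{\ell}$, where $\ell$ is the tree distance from $v$ to the root. So each root is a cyclic vector for its block, and $\Gamma\neq0$.

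Furthermore, $\Gamma$ has degree at most $2m$ in each weight $w$. Changing $w$ is a perturbation of rank at most two. As $w\to\infty$, all but two eigenvalues stay bounded, and those two are $O(|w|)$. Thus $\Gamma=\pm\det[q_j(u)\lambda_j^h]=O(|w|^{2m})$.

The leading coefficient is a nonzero integer, so Lemma 3 gives $\mathbb E|\Gamma|^{-1/(4m)}\le C_1^n$. As $t\le n$, typically $|\Gamma|\ge e^{-Cnm}$. Cauchy–Binet gives $\det\mathcal G\ge\Gamma^2$.

**Step 3: one poorly observed direction would produce many.** For a unit vector $y=\sum_jy_jq_j$, put
$$\eta=\max_{0\le h<m+r}\|(M'^hy)_T\|.$$
We show that $\eta\ge e^{-CL}$.

Let $J$ index the $r$ largest values of $|y_j|$. Let the index $1$ correspond to the largest, and put $y_*=\min_{j\in J}|y_j|$. Let $p_j$, $j\in J$, be the Lagrange basis polynomials for the nodes $\{\lambda_l:l\in J\}$. By Lemma 2, some $\Lambda=e^{CL}$ bounds both their absolute coefficient sums and their absolute values on $[-R,R]$. The vectors $z_j=p_j(M')y$ satisfy
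$$\|(M'^hz_j)_T\|\le\Lambda\eta\quad(h<m),\qquad z_j=y_jq_j+z_j',$$
where $z_j'\in\operatorname{span}\{q_l:l\notin J\}$ and $\|z_j'\|\le\Lambda\sqrt n\,y_*$.

Taking $j=1$ and $h=0$ gives
$$n^{-1/2}\|(q_1)_T\|\le\Lambda\eta+\Lambda\sqrt n\,y_*.$$
By Step 1, either $\eta\ge e^{-CL}$, as desired, or $y_*\ge e^{-CL}$.

In the second case, every $z=\sum_{j\in J}c_jz_j$ satisfies $\|z\|\ge y_*\|c\|$ and $z^T\mathcal Gz\le mr\Lambda^2\eta^2\|c\|^2$. So $\mathcal G$ has $r$ eigenvalues at most $e^{CL}\eta^2$. Since $\|\mathcal G\|\le R^{3m}$, Step 2 yields
$$e^{-Cnm}\le(e^{CL}\eta^2)^rR^{3mn}.$$
By (5), $\eta\ge e^{-CL}$ in this case too.

**Step 4: passage to the Gramian.** For $i\in T$, apply Lemma 4 to $f_i(\tau)=e_i^Te^{(M'-\sigma'I)\tau}y$, with $p(z)=(z+\sigma')^h$ and $\rho=R\sqrt\kappa$. For $h<m+r$,
$$|e_i^TM'^hy|\le\sqrt{8nR}\,e^{4n/\sqrt\kappa}(2R\sqrt\kappa)^h\|f_i\|\le e^{CL}\|f_i\|.$$
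The Gramian's quadratic form at $y$ is $\sum_{i\in T}\|f_i\|^2\ge e^{-CL}\eta^2$. Step 3 completes the proof. ∎

### C. Sparse random inputs

The next proof uses the tangential Schur algorithm, or Blaschke–Potapov factorization (see [18]), which we derive in the form needed. It also uses the fact that a polynomial has a moderate logarithmic derivative at a random point. Related determinant perturbation arguments appear in [13].

**Proposition 3.** *Let $A'=-\sum_j\alpha_jq_jq_j^T$ be a fixed symmetric matrix of order $\nu\le n$, with distinct $\alpha_j>0$. Let $T_1,\dots,T_k$, $k\le n$, be node sets whose Gramians under $A'$ satisfy $W'_{T_s}\succeq w_*I$, where $w_*>0$. Let $B\in\mathbb R^{\nu\times k}$ have independent standard normal entries $B_{is}$ for $i\in T_s$, and zeros elsewhere. With probability at least $1-n^Ce^{-t}$, the Gramian $W$ of $(A',B)$ satisfies, for all $j$,*
$$q_j^TW^{-1}q_j\le\frac{n^4e^{2t}}{w_*}\,\pi_j^{-2/k},\qquad\pi_j=\prod_{l\ne j}\frac{|\alpha_j-\alpha_l|}{\alpha_j+\alpha_l}.$$

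*Proof.* Put $b_j=B^Tq_j$. Its first coordinate is a centered normal variable with variance $2\alpha_jq_j^TW'_{T_1}q_j\ge2\alpha_jw_*$. Except with probability $ne^{-t}$,
$$\|b_j\|^2\ge2\alpha_jw_*e^{-2t}\quad\text{for all }j.\tag{6}$$
Define $\mathcal Oy=B^Te^{A'\tau}y\in L^2(0,\infty;\mathbb R^k)$. Then $W=\mathcal O^*\mathcal O$. The range $\mathcal R$ of $\mathcal O$ is spanned by the independent functions $b_je^{-\alpha_j\tau}$.

**Step 1: stability under changing one weight.** The derivative of $\mathcal O$ with respect to $B_{is}$ is $\mathcal O_{is}y=e_s\,e_i^Te^{A'\tau}y$. We claim that, except with probability $n^Ce^{-t}$,
$$\operatorname{dist}(\mathcal O_{is}y,\mathcal R)\le ne^t\|\mathcal Oy\|\quad\text{for all }y,\ s\text{ and }i\in T_s.\tag{7}$$

Condition on all entries except $w=B_{is}$. The exterior product $\psi(w)=\mathcal Oq_1\wedge\dots\wedge\mathcal Oq_\nu$ is a vector-valued polynomial of degree at most $n$. In an orthonormal basis of the span of its coefficients, it has at most $n+1$ coordinate polynomials. Except with probability $n(n+1)e^{-t}$, $w$ is at distance at least $e^{-t}$ from all their roots. Then $\|\psi'(w)\|\le ne^t\|\psi(w)\|$.

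At this $w$, put $f_l=\mathcal OW^{-1/2}q_l$ and $h_l=\mathcal O_{is}W^{-1/2}q_l$. The $f_l$ are an orthonormal basis of $\mathcal R$, and
$$\psi'/\|\psi\|=\sum_lf_1\wedge\dots\wedge f_{l-1}\wedge h_l\wedge f_{l+1}\wedge\dots\wedge f_\nu .$$
The components of the $h_l$ in $\mathcal R$ contribute a multiple of $\psi$. Their components in $\mathcal R^\perp$ contribute terms orthogonal to $\psi$ and to each other. Thus $\sum_l\operatorname{dist}(h_l,\mathcal R)^2\le n^2e^{2t}$. A union bound over the entries gives (7).

**Step 2: the projection kernel.** Project out the functions $b_le^{-\alpha_l\tau}$ one at a time, in any order. At each stage, the residuals of $ue^{-a\tau}$ and $u'e^{-a'\tau}$ have inner product
$$\frac{u^T\Theta(a)\Theta(a')^Tu'}{a+a'}\tag{8}$$
for some $k\times k$ matrix function $\Theta$. Initially $\Theta=I$. By (3), projecting out index $l$ replaces $\Theta(a)$ by
$$\Theta(a)\big(I-vv^T+\beta_{\alpha_l}(a)vv^T\big),\qquad v=\frac{\Theta(\alpha_l)^Tb_l}{\|\Theta(\alpha_l)^Tb_l\|}.$$
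This multiplies the determinant by $\beta_{\alpha_l}(a)$. The rates are distinct, so $v$ is always defined.

Fix $j$ and project it out last. From now on, $\Theta$ is the final function, and $Z$ is the value at $\alpha_j$ just before the last step. Then $|\det Z|=\pi_j$ and $\Theta(\alpha_j)=Z(I-vv^T)$.

Put $\delta=\|Z^Tb_j\|/\|b_j\|$. The matrix $Z$ maps $v^\perp$ into $b_j^\perp$. In orthonormal bases beginning with $v$ and $b_j/\|b_j\|$, it is block triangular with corner entry $\delta$. Hence $\pi_j\le\delta\|\Theta(\alpha_j)\|^{k-1}$, and
$$\max\{\delta,\|\Theta(\alpha_j)\|\}\ge\pi_j^{1/k}.\tag{9}$$

**Step 3: two bounds on the energy of mode $j$.** A diagonal entry of an inverse Gram matrix is the inverse squared distance of the corresponding vector from the span of the others. So (8) and (6) give
$$q_j^TW^{-1}q_j=\frac{2\alpha_j}{\delta^2\|b_j\|^2}\le\frac{e^{2t}}{w_*\delta^2}.\tag{10}$$

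For $y=\sum_ly_lq_l$, put $z_{ss'}=\sum_l\Theta_{ss'}(\alpha_l)y_lq_l$. By (8),
$$\sum_s\sum_{i\in T_s}\operatorname{dist}(\mathcal O_{is}y,\mathcal R)^2=\sum_{s,s'}z_{ss'}^TW'_{T_s}z_{ss'}\ge w_*\,y_j^2\,\|\Theta(\alpha_j)\|^2.$$
By (7), the left side is at most $n^4e^{2t}y^TWy$. Taking $y=W^{-1}q_j$ gives
$$\|\Theta(\alpha_j)\|^2\,q_j^TW^{-1}q_j\le n^4e^{2t}/w_*.\tag{11}$$
By (9), one of (10) and (11) proves the claim. ∎

### D. Proof of Theorem 1

**Upper bound.** Fix $S$ with $1\le k=|S|\le k_0$. The block $B=M_{V'S}$ is independent of $M'$ and has the form required by Proposition 3. Let $A'=M'-\sigma I$, and let $W$ be the Gramian of $(A',B)$.

The shift $\sigma$ depends on $B$, so we discretize it. Conditionally on $M'$, apply Proposition 3 to $M'-\sigma'I$ for every $\sigma'\in n^{-1}\mathbb Z\cap[0,n]$ that satisfies its hypotheses. In each case, let $w_*$ be the smallest eigenvalue among the Gramians of the $T_s$. After a union bound, choose a grid point $\sigma'\in[\sigma,\sigma+1/n]$. Proposition 2 typically gives $w_*\ge e^{-CL}$.

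Decreasing the shift from $\sigma'$ to $\sigma$ increases the Gramian. It changes each $\pi_j$ by a factor at most $e^{20}$, because the eigenvalues $\alpha_j$ of $-A'$ are at least $0.05$. So typically
$$\log\|W^{-1}\|\le CL+\frac1k\max_j\log\pi_j^{-2}\le CL+\frac1k\max_j\sum_l\varphi_{\alpha_j}(\alpha_l),$$
where the second inequality uses Lemma 2.

For $0<x\le n$, the function $\varphi_x$ is nonnegative, unimodal and at most $C\log n$ on $(0,n]$. Delete one row and the corresponding column of a symmetric matrix with spectrum in this interval. By interlacing, all but at most one of the new eigenvalues can be matched injectively to old eigenvalues with no smaller value of $\varphi_x$: use the adjacent old eigenvalue on the side of the peak. Applying this $k$ times gives $\sum_l\varphi_x(\alpha_l)\le H+Ck\log n$. Therefore, typically,
$$\|W^{-1}\|\le e^{H/k+CL}.\tag{12}$$

To return to the full system, let $x=e^{A\tau}y$ and $\eta=\|x_S\|$. Then
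$$\dot x_S=A_{SS}x_S+B^Tx_{V'},\qquad\dot x_{V'}=A'x_{V'}+Bx_S.$$
Lemma 4 gives $\|\dot x_S\|\le2n^2\eta$. Hence
$$\|y_S\|^2=-2\langle x_S,\dot x_S\rangle\le4n^2\eta^2,\qquad\|B^Tx_{V'}\|\le3n^2\eta.$$
The second differential equation gives $\|x_{V'}-e^{A'\tau}y_{V'}\|\le20n\eta$. It follows that $y_{V'}^TWy_{V'}\le(23n^2\eta)^2$, and thus
$$\|y\|^2\le n^C(1+\|W^{-1}\|)\,y^TW_Sy.$$
With (12), this shows that typically $W_S$ is invertible and $\log\mathcal E(S)\le H/k+CL$.

A union bound over all $S$ with $1\le|S|\le k_0$ has total failure probability at most $n^{C+k_0}e^{-t}\le n^{C-k_0}\le1/n$, for $\kappa_0$ large. For larger sets, monotonicity gives $\log\mathcal E(S)\le H/k_0+CL$. Both $H/k_0$ and $L$ are at most $CH\log d/\sqrt\kappa$. This proves the upper bounds for all nonempty $S$.

**Lower bound.** We use the classical all-pass function of the system. For $|S|=k$, put
$$\Phi(z)=I-B_S^TW_S^{-1}(zI-A)^{-1}B_S.$$
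The Lyapunov equation gives $A+B_SB_S^TW_S^{-1}=-W_SAW_S^{-1}$. Therefore
$$\det\Phi(z)=\frac{\det(zI+A)}{\det(zI-A)}.$$
Let $x$ attain the maximum defining $H$, and take $z=-x+\mathrm i/n$. Then $|\det\Phi(z)|^2=e^H$ and $\|(zI-A)^{-1}\|\le n$. By (2), $\|B_S^TW_S^{-1/2}\|^2\le2n^2$. So
$$e^{H/(2k)}\le\|\Phi(z)\|\le1+\sqrt2\,n^2\lambda_{\min}(W_S)^{-1/2}.$$
Since $\lambda_{\min}(W_S)\le10$, we obtain
$$\log\mathcal E(S)\ge\log\frac1{\lambda_{\min}(W_S)}\ge\frac Hk-C\log n.$$
As $\log n\le L$, Theorem 1 follows. ∎

## V. Case Studies

The theorems hold for each fixed graph, so they apply to random graphs by conditioning.

**Erdős–Rényi networks.** Let $np\ge(1+\delta)\log n$ for a fixed $\delta>0$. With probability tending to one, the connectivity of $G(n,p)$ equals its minimum degree, which is at least $c_\delta np$, and its average degree is at most $2np$ [21]. Thus $\varepsilon\to0$ and
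$$K\ge c'_\delta\,\frac{(np)^{1/4}}{\sqrt{\log(np)}}\longrightarrow\infty .$$
In particular, for every fixed actuator budget, the probability that $-\operatorname{tr}W_S^{-1}$ is submodular on all nonempty feasible sets tends to one. Greedy selection attains the optimal energy exponent for all budgets $k=o(\sqrt{np}/\log(np))$.

**Barabási–Albert networks.** Start with a clique on $b+1$ vertices, and join each new vertex to $b$ distinct earlier vertices. Such an addition preserves $b$-connectivity under any attachment rule, and $d\le2b$. For a fixed large $b$, Theorems 2 and 3 both apply. As $n\to\infty$, the probability of submodularity on nonempty sets of size up to $cb^{1/4}/\sqrt{\log b}$ tends to one. The probability of submodularity on all nonempty sets tends to zero.

**The diagonal weights.** Random self-dynamics cannot be omitted for general $\kappa$-connected graphs. With zero diagonal, every weighting of the complete bipartite graph with parts of sizes $\kappa$ and $n-\kappa$ has an eigenvalue of multiplicity at least $n-2\kappa$. Controllability then requires at least that many actuators.

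## VI. Conclusions

On well-connected graphs with random weights, the negative average control energy is exactly submodular on small actuator sets with high probability. The reason is that each additional node lowers the energy by an exponential factor, wherever it is placed. The same effect makes the minimum eigenvalue supermodular on those sets. At bounded average degree, submodularity fails on large sets with high probability.

The constants have not been optimized, so these results give no numerical guarantee for the 50-node examples of [1]. They concern symmetric weights with a random diagonal and the unregularized Gramian. We have not determined the set size at which submodularity first fails, and we do not claim that the exponent $1/4$ is optimal. Directed networks and Gramians with a fixed regularization also remain open.
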